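# High-dimensional Bayesian Tobit regression with the Horseshoe prior: minimax concentration without tempering and a sharp sample-size threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Horseshoe prior is a convenient choice for sparse regression with a censored response, but its existing theory in the Tobit model requires a tempered likelihood and a known noise level. We study the ordinary posterior, with the usual half-Cauchy prior on the global scale. With $s$ active covariates out of $p$, a correlated sub-Gaussian design and an unknown noise level, we prove concentration at the minimax rate $s\log(p/s)/n$ once $n\ge Cs\log^3p$. The bound is uniform over likelihood powers up to and including one. We also prove that the sample-size condition is sharp. When $s\log p\ll n\le cs\log^3p$ and the noise level is known, the worst-case squared error of the ordinary posterior has exact order $\sqrt{s\log p/n}$, whereas every fixed fractional posterior remains minimax.

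## 1. Introduction

A response is left-censored when all values below a known limit are recorded as that limit. Examples include concentrations below a detection threshold and household purchases equal to zero. The standard regression model for such data is due to Tobin (1958); see Amemiya (1984) for a survey.

Several frequentist methods are available when covariates outnumber observations. Müller and van de Geer (2016) penalized a censored least absolute deviation criterion. Jacobson and Zou (2024) obtained a squared error of order $s\log p/n$ for the Tobit Lasso, and Yang et al. (2024) obtained a near-minimax rate by iterative hard thresholding.

Bayesian Tobit regression goes back to Chib (1992). In high dimensions, the closest work to ours is Mai (2025), who combined the Horseshoe prior of Carvalho et al. (2010) with a likelihood raised to a power $\alpha<1$. Building on Bhattacharya et al. (2019) and Alquier and Ridgway (2020), that paper bounds the Rényi risk by a multiple of $\frac{1+\alpha}{1-\alpha}\,s\log(p/s)/n$. The bound diverges as $\alpha\to1$, and the case $\alpha=1$ is left open there. Yet the Gibbs sampler displayed in that paper targets $\alpha=1$, with an unknown variance.

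The theory for uncensored data does not settle this case. Song and Liang (2023) allow correlated designs, but use a very small deterministic global scale. A learned scale is treated by van der Pas et al. (2017) for normal means, and by Wakayama (2026) for orthogonal designs with unknown variance. In those two settings the likelihood factorizes over the coordinates.

We show that the answer depends on the sample size. For $n\gtrsim s\log^3p$, the factor $1/(1-\alpha)$ can be removed and the ordinary posterior is minimax. For $n\lesssim s\log^3p$, this can fail even for a Gaussian design with independent coordinates, and for known variance we determine the rate that replaces the minimax one.

The main technical step is an exchange of coordinates between a posterior draw and an auxiliary draw, outside a small adaptively chosen set. It takes the place of the missing factorization. The device is inspired by two-replica exchanges in statistical mechanics (van den Berg, 1993; Houdayer, 2001). We combine it with the testing approach of Ghosal et al. (2000) and with the reverse hypercontractivity of Borell (1982), which Liu et al. (2020) used for related lower bounds in information theory.

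Section 2 gives the model, the posterior and the results. Section 3 concludes. The proofs are in Appendix A.

## 2. Bayesian sparse Tobit regression

### 2.1 Sparse Tobit model

We observe $n$ independent copies of $(y,X)$, where $X\in\mathbb R^p$, $p\ge2$, and
$$
y=\max\{X^\top\beta+\sigma\epsilon,\,0\},\qquad \epsilon\sim N(0,1)\text{ independent of }X .
$$
Let $P_\theta$ be the law of $(y,X)$ under $\theta=(\beta,\sigma)$. With $\phi$ and $\Phi$ the standard normal density and distribution function, the likelihood is
$$
L_n(\theta)=\prod_{y_i>0}\frac1\sigma\phi\Big(\frac{y_i-X_i^\top\beta}{\sigma}\Big)\prod_{y_i=0}\Phi\Big(-\frac{X_i^\top\beta}{\sigma}\Big).
$$
The symbols $\mathbb P$ and $\mathbb E$ refer to the true value $\theta_0=(\beta_0,\sigma_0)$.

### 2.2 Method

The prior $\pi$ is the unmodified Horseshoe,
$$
\beta_j\mid\lambda_j,\tau\sim N(0,\lambda_j^2\tau^2),\qquad \lambda_j\sim\mathrm{Cau}_+(0,1),\qquad \tau\sim\mathrm{Cau}_+(0,1),
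$$
together with an independent prior $\nu$ on $\sigma$. For $\alpha\in(0,1]$ we consider
$$
\pi_{n,\alpha}(d\theta)\propto L_n(\theta)^\alpha\,\pi(d\theta).
$$
Thus $\pi_{n,1}$ is the ordinary posterior.

### 2.3 Theoretical results

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $D_a$ be the Rényi divergence of order $a$. The Kullback–Leibler divergence is $\mathcal K=D_1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Our loss is
$$
d^2(\theta,\theta_0)=\min\{1,\ \|\beta-\beta_0\|^2+(\sigma-\sigma_0)^2\}.
$$
Fix $K\ge1$ and $\gamma\in(0,1)$.

**Assumption 1.** We have $\|\beta_0\|_0\le s$ for an integer $1\le s\le p^{1-\gamma}$. Moreover, $n\le p^K$, $\|\beta_0\|_\infty\le p^K$ and $1/K\le\sigma_0\le K$.

**Assumption 2.** For every unit vector $u$,
$$
\mathbb E\exp\{(u^\top X)^2/K^2\}\le2,\qquad \mathbb E\big[(u^\top X)^2\mathbf 1\{y>0\}\big]\ge1/K .
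$$

**Assumption 3.** The prior on $\sigma$ satisfies $\nu\{|\sigma-\sigma_0|\le n^{-1/2}\}\ge p^{-K}$.

Assumption 2 holds for every $\beta_0$ if $X$ is symmetric and sub-Gaussian, with covariance eigenvalues bounded away from zero. Assumption 3 covers both a known $\sigma$ and a fixed inverse-gamma prior on $\sigma^2$.

Mai (2025) assumes instead a pointwise bound on $|\log p_\beta-\log p_{\beta_0}|$ that is quadratic in $\|\beta-\beta_0\|$. Such a bound forces the score at $\beta_0$ to vanish. The score equals $\epsilon X$ on $\{y>0\}$, so that assumption fails unless $X=0$ almost surely, and we do not use it.

The restriction $s\le p^{1-\gamma}$ is implicit in the prior mass bound used in that paper. Indeed, if $s$ coefficients equal one, a ball around $\beta_0$ of squared radius $s\log(p/s)/n\le1/4$ has prior mass at most $\{C\log(p/s)/n\}^{s/2}$. A lower bound $e^{-Cs\log(p/s)}$ therefore requires $\log s\le\log n\lesssim1+\log(p/s)$.

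**Theorem 1.** *Let $\alpha_0\in(0,1)$ and let Assumptions 1–3 hold. There is a constant $C$, depending only on $K,\gamma,\alpha_0$, with the following property. Suppose that*
$$
n\ge Cs\log^3p,
$$
*and put $\varepsilon_n=Cs\log(p/s)/n$. Then for every $\alpha\in[\alpha_0,1]$ and every $x\ge1$,*
$$
\mathbb E\int d^2(\theta,\theta_0)\,\pi_{n,\alpha}(d\theta)\le\varepsilon_n,\tag{1}
$$
$$
\mathbb P\Big[\int d^2(\theta,\theta_0)\,\pi_{n,\alpha}(d\theta)\le x\varepsilon_n\Big]\ge1-e^{-xs},\tag{2}
$$
$$
\mathbb E\,\pi_{n,\alpha}\{d^2(\theta,\theta_0)>x\varepsilon_n\}\le e^{-xs}.\tag{3}
$$

- The bounds include $\alpha=1$, and the procedure needs to know neither $s$ nor $\sigma_0$.
- The rate is minimax. For a standard Gaussian design it cannot be improved even with uncensored responses (Verzelen, 2012).
- The truncation of the loss has no effect in (3) when $x\varepsilon_n<1$.

**Corollary 1.** *After enlarging $C$, (1)–(3) also hold with $d^2$ replaced by $H^2(P_\theta,P_{\theta_0})$, by the squared total variation distance, or by $\min\{1,D_a(P_\theta,P_{\theta_0})\}$ for any $a\in(0,2]$.*

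The next theorem shows that the sample-size condition cannot be weakened, even in the known-variance model.

**Theorem 2.** *Let $\sigma=\sigma_0=1$ be known.*

*(a) Under Assumptions 1 and 2, there are $C,C'$, depending only on $K,\gamma$, such that $n\ge Cs\log p$ implies*
$$
\mathbb E\,\pi_{n,1}\Big\{\|\beta-\beta_0\|^2>C'\sqrt{s\log p/n}\Big\}\le2p^{-s}.
$$

*(b) There are $c,c_0,c_1>0$, depending only on $\gamma$, with the following property. Let $S=\{1,\dots,s\}$ and*
$$
X\sim N(s^{-1/2}\mathbf 1_S,\,I_p),\qquad \beta_0=c_0\sqrt{\log p/n}\;\mathbf 1_S .
$$
*Consider any sequence with $s\le p^{1-\gamma}$, $s\log p/n\to0$ and $n\le c_1s\log^3p$. Then Assumptions 1–3 eventually hold with an absolute $K$, and*
$$
\mathbb E\,\pi_{n,1}\Big\{\|\beta-\beta_0\|^2\le c\sqrt{s\log p/n}\Big\}\longrightarrow0 .
$$

For example, let $s$ be fixed and $\log p=n^a$ with $0<a<1$, which is the growth allowed by Mai (2025). The ordinary posterior is minimax for $a<1/3$ and is not minimax for $a>1/3$.

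**Remark 1.** The threshold has the following informal explanation. Signals too weak to be selected leave a mean shift of size $\omega\asymp\sqrt{s\log p/n}$. Under censoring, such a shift resembles extra variance to first order. A group of $k$ spurious coefficients of size $\sqrt{\log p/n}$ supplies extra variance and gains about $k\omega\log p$ in log-likelihood. Since $\tau$ is learned, the group costs only about $k$ in log-prior mass. The gain exceeds the cost when $\omega\log p\gtrsim1$.

**Remark 2.** There is no such threshold for fixed $\alpha<1$. Theorem 2.6 of Alquier and Ridgway (2020) gives
$$
\mathbb E\int D_\alpha(P_\theta,P_{\theta_0})\,d\pi_{n,\alpha}\le\frac{1+\alpha}{1-\alpha}\,\varepsilon
$$
whenever some probability measure $\rho$ satisfies $\int\mathcal K(P_{\theta_0},P_\theta)\,d\rho\le\varepsilon$ and $\mathcal K(\rho,\pi)\le n\varepsilon$. Take for $\rho$ the prior conditioned on the ball in Lemma 2(c) below. Lemma 2(a) with $q=-1$ then allows $\varepsilon=Cs\log p/n$ for all $n\ge Cs\log p$. By Lemma 1(c), the same rate holds for $d^2$. Thus, in the setting of Theorem 2(b), any fixed amount of tempering improves the rate.

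## 3. Conclusion

The ordinary Horseshoe posterior in sparse Tobit regression is adaptive and minimax when $n$ exceeds a multiple of $s\log^3p$. Below that order, and with known variance, its worst-case rate is the square root of the minimax rate. We have not identified the constant at which the transition occurs, nor the exact rate below the threshold when the variance is unknown.

## Appendix A. Proofs

**Notation.** Put $\ell=\log p$, so that $\gamma\ell\le\log(p/s)\le\ell$. Constants $c,C>0$ depend only on $K,\gamma,\alpha_0$ and may change from line to line. Since $Cs\ell\le n\le p^K$, we may take $p$ as large as needed.

Dividing by $\sigma_0$, we assume $\sigma_0=1$. The prior density of $\tau$ remains decreasing, bounded above, and bounded below on $[0,1]$.

Choose a set $S\supseteq\operatorname{supp}\beta_0$ of size $s$. Put $S_0=S\cup\{0\}$ and $S^c=\{1,\dots,p\}\setminus S$. We use the coordinates
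$$
h=\sqrt n\,(1/\sigma-1,\ \beta-\beta_0)\in\mathbb R^{\{0,\dots,p\}},\qquad t=\sqrt n\,\tau .
$$
The vector $h_A$ agrees with $h$ on $A$ and vanishes elsewhere. Let $\varpi$ be the prior law of $t$. Given $t$, let $\pi_t$ and $Q_t$ be the prior laws of $h$ and $h_{S^c}$. Set
$$
R(h)=L_n(\theta)/L_n(\theta_0),\qquad \mathcal Z=\int R^\alpha\,d\pi .
$$

With $\eta_0$ and $C_1$ from Lemma 1, define
$$
b=\min\{\sqrt\ell,(1-\alpha)^{-1/2}\},\qquad N(h)=\sum_{j\in S^c}\min\{1,h_j^2/\ell\},\qquad \Lambda=\max\{pt/b,\,N(h)\},
$$
$$
\mathcal F_k=\Big\{h:\ \|h_{A^c}\|\le\max\{\sqrt{k\ell},\,\eta_0\|h_{S^c}\|\}\ \text{ for some }A\supseteq S_0\text{ with }|A|\le3k\Big\},
$$
$$
W_k(t)=\big\{w:\ w_{S_0}=0,\ \ \|w\|^2\le(2C_1+1)k\ell,\ \ \max\{pt/b,\,2N(w)\}\ge k\big\}.
$$
Note that $N(h)\le k$ implies $h\in\mathcal F_k$ when $k\ge s$.

Tests are $\{0,1\}$-valued and may use auxiliary randomness. For any set $B$ and any test $\varphi$, the inequality $\pi_{n,\alpha}(B)\le\pi_{n,\alpha}(B)^{1/2}$, Cauchy–Schwarz and Lemma 2(c) give
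$$
\mathbb E\,\pi_{n,\alpha}(B)\le\mathbb E\varphi+\Big\{e^{Cs\ell}\int_B\mathbb E[(1-\varphi)R(h)^\alpha]\,d\pi\Big\}^{1/2}.\tag{4}
$$
By Jensen's inequality, the integrand is at most $\{E_\theta(1-\varphi)\}^{\alpha_0}$.

The lemmas are stated and proved in Section A.3.

### A.1 Proof of Theorem 1

We show that, for a large constant $M$,
$$
\mathbb E\,\pi_{n,\alpha}\{\|h\|^2>C_1k\ell\}\le Ce^{-ck}\qquad\text{for }Ms\le k\le cn/\ell.\tag{5}
$$
The constants below are chosen in the order $M_1,L,C_2,M$. The constant in $n\ge Cs\ell^3$ is chosen last.

**Step 1: a first localization.** Let $k_1=M_1s\ell$. Apply (4) to $\mathcal F_k^c$ with $\varphi=0$, using Lemma 3(a). Apply it also to $\mathcal F_k\cap\{\|h\|^2>C_1k\ell\}$ with the test of Lemma 1(a). For large $M_1$, this proves (5) for $k\ge k_1$.

On $\{\Lambda\ge k_1,\ \|h\|^2\le C_1k_1\ell\}$ we have $h_{S^c}\in W_{k_1}(t)$. Hence (4), Lemma 2(b), Lemma 3(b) and the case $k=k_1$ of (5) give, for large $M_1$,
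$$
\mathbb E\,\pi_{n,\alpha}\{\Lambda\ge k_1\}\le Ce^{-ck_1}.\tag{6}
$$

It now suffices to prove
$$
\mathbb E\,\pi_{n,\alpha}\{k\le\Lambda<2k\}\le Ce^{-ck}\qquad\text{for }Ms\le k\le k_1.\tag{7}
$$
Indeed, (6) and a dyadic sum of (7) give $\mathbb E\pi_{n,\alpha}\{\Lambda\ge k\}\le Ce^{-ck}$. On $\{\Lambda<k\}$ we have $h\in\mathcal F_k$, so Lemma 1(a) and (4) then give (5).

Fix $k$ as in (7). Terms of size $e^{-s\ell}$ are acceptable, because $s\ell\ge k/M_1$.

**Step 2: localization on small sets of coordinates.** Let $m=C_Ls$, where $C_L$ comes from Lemma 5 and $L$ is fixed in Step 4. Define
$$
\Omega=\Big\{k\le\Lambda<2k,\quad \|h\|^2\le2C_1k\ell,\quad \max_{|A|\le m}\|h_A\|^2\le C_2s\ell\Big\}.
$$
We apply Lemma 1(a) at level $2k$, and Lemma 1(b) with $r^2=C_2s\ell$ and $C_2$ large. The second test applies because $n\ge Cs\ell^3$ gives
$$
2C_1k\ell\le2C_1M_1s\ell^2\le\min\{cr\sqrt n,\,n\}.
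$$
By (4), the set $\{k\le\Lambda<2k\}\setminus\Omega$ has expected posterior mass at most $Ce^{-s\ell}$.

**Step 3: an auxiliary draw.** For $i\ge0$, let
$$
J_i=[2^{-i}kb/p,\ 2^{1-i}kb/p),\qquad J_i'=(s/k)J_i .
$$
The intervals $J_i$ cover the values of $t$ on $\Omega$. Since the density of $\varpi$ is bounded and decreasing,
$$
\varpi(J_i)\le C2^{-i},\qquad \varpi(J_i)\le(k/s)\,\varpi(J_i').\tag{8}
$$
Let $\mu_i$ be the law of $(t',w)$, where $t'\sim\varpi(\cdot\mid J_i')$ and $w\sim Q_{t'}$. With $C_3$ from Lemma 4, put
$$
G=\{\|w\|^2\le C_3s\ell\},\qquad Z_i=\int_GR(w)^\alpha\,d\mu_i .
$$
Lemma 4(b) and convexity give $\mathbb EZ_i^{-1/4}\le e^{Cs}$. We have the identity
$$
\pi_{n,\alpha}(\Omega\cap\{t\in J_i\})=\frac1{\mathcal ZZ_i}\int_{\Omega\cap\{t\in J_i\}}\int_GR(h)^\alpha R(w)^\alpha\,d\mu_i\,d\pi.\tag{9}
$$

Let $z=h-w$. Let $A=A(z)$ be the set given by Lemma 5 for the matrix $\mathcal I$ of Lemma 6. Exchange the coordinates outside $A$:
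$$
\tilde h=h_A+w_{A^c},\qquad \tilde w=w_A+h_{A^c},\qquad \Delta=\log\frac{R(h)R(w)}{R(\tilde h)R(\tilde w)} .
$$
Call $(h,w)$ *good* if $|A|\le m$ and $|z_{A^c}^\top\mathcal Iz_A|\le m$.

For a good pair in the domain of (9), we have $\|z_A\|\le C\sqrt{s\ell}$ and $\|w\|+\|z\|\le C\sqrt{k\ell}$. Apply Lemma 6 with $a=z_A$, $u=z_{A^c}$ and $x$ a large multiple of $k\ell$. Combining it with Hölder's inequality and Lemma 2(a), we obtain
$$
\mathbb E\big[R(h)^\alpha R(w)^\alpha\mathbf 1\{\Delta>\Gamma\}\big]\le e^{Ck\ell}(2e^{-x})^{1/2}\le e^{-Ls\ell},\qquad \Gamma=m+Ck\sqrt{s\ell^3/n}.\tag{10}
$$

Split the double integral in (9) as $U_1+U_2+U_3$. The three terms correspond to pairs that are not good, good pairs with $\Delta>\Gamma$, and good pairs with $\Delta\le\Gamma$.

**Step 4: the terms $U_1$ and $U_2$.** On the domain of (9), $\|z\|^2\le Ck_1\ell\le s\ell^3$. Given $t,t'$ and $h_{S_0}$, the coordinates $z_j$, $j\in S^c$, are independent and symmetric under $\pi\otimes\mu_i$. By (15),
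$$
P(|z_j|>v)\le C(t+t')/v\le p^{-\gamma/2}/v\qquad(v>0).
$$

Let $q(h)$ be the $\mu_i$-probability that $\|z\|^2\le s\ell^3$ and $(h,w)$ is not good. Lemma 5 gives $\int q\,d\pi_t\le e^{-Ls\ell}$ for $t\in J_i$. By Cauchy–Schwarz in $w$,
$$
U_1\le\Big(\int_GR^{2\alpha}d\mu_i\Big)^{1/2}\int_{\{t\in J_i\}}R(h)^\alpha q(h)^{1/2}\,d\pi .
$$
The first factor has expectation at most $e^{Cs\ell}$, by Lemma 2(a). The second has expectation at most $\varpi(J_i)e^{-Ls\ell/2}$. Also, (10) gives $\mathbb EU_2\le\varpi(J_i)e^{-Ls\ell}$. Therefore
$$
\mathbb E(U_1+U_2)^{1/2}\le2^{-i/2}e^{Cs\ell-Ls\ell/4},
$$
with $C$ independent of $L$. For large $L$, Hölder's inequality yields
$$
\mathbb E\Big(\frac{U_1+U_2}{\mathcal ZZ_i}\Big)^{1/8}\le\{\mathbb E(U_1+U_2)^{1/2}\}^{1/4}(\mathbb E\mathcal Z^{-1})^{1/8}(\mathbb EZ_i^{-1/4})^{1/2}\le2^{-i/8}e^{-s\ell}.\tag{11}
$$

**Step 5: the term $U_3$.** The vector $\tilde h-\tilde w$ is obtained from $z$ by changing the signs outside $A$. Hence $A(\tilde h-\tilde w)=A(z)$, and the exchange is an involution. On each set $\{A(z)=A\}$ it permutes coordinates and fixes $h_0$. It therefore preserves the product of the prior law of $h_0$ and Lebesgue measure in the remaining coordinates.

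Compare the density of $\pi_t\otimes Q_{t'}$ at $(h,w)$ with that of $\pi_{t'}\otimes Q_t$ at $(\tilde h,\tilde w)$. The factors outside $A$ coincide. By (16), the ratio of the other factors is at most $(2k/s)^{2m}$.

For large $M$, the image satisfies $\tilde w\in W_k(t)$. Indeed, $\Lambda\ge k$ and
$$
\|\tilde w\|^2\le\|h\|^2+\|w\|^2\le(2C_1+1)k\ell,\qquad N(\tilde w)\ge N(h)-m\ge N(h)-k/2 .
$$
Change variables, bound the integral over $(t',\tilde h)$ by $\mathcal Z$, and use (8). This gives
$$
U_3\le e^\Gamma(2k/s)^{2m+1}\,\mathcal Z\,V_i,\qquad V_i=\int\!\!\int_{W_k(t)}R^\alpha\,dQ_t\;\varpi(dt\mid J_i).
$$
The normalizing constant $\mathcal Z$ now cancels in (9). Lemmas 2(b) and 3(b) give $\mathbb EV_i\le C2^{-i}e^{-ck}$. By Hölder's inequality,
$$
\mathbb E\Big(\frac{U_3}{\mathcal ZZ_i}\Big)^{1/8}\le2^{-i/8}\exp\Big\{-ck+Cs\log(2k/s)+Ck\sqrt{s\ell^3/n}\Big\}\le2^{-i/8}e^{-ck/2},\tag{12}
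$$
provided $M$ and $n/(s\ell^3)$ are large.

The probability in (9) is at most its eighth root. Summing (11) and (12) over $i$ proves (7), and hence (5).

**Step 6: conclusion.** If $\|h\|^2\le n/4$, then $d^2\le4\|h\|^2/n$, and in all cases $d^2\le1$. So (5) shows that, for large $C$, the variable $Y=nd^2/(C\ell)$ satisfies
$$
\mathbb E\,\pi_{n,\alpha}(Y>v)\le e^{-2v}\qquad\text{for all }v\ge s .
$$
This proves (3) and gives $\mathbb E\int e^Yd\pi_{n,\alpha}\le e^{2s}$. Jensen's inequality then gives (1), and Jensen's and Markov's inequalities give (2). ∎

**Proof of Corollary 1.** Lemma 2(a) with $q=2$ gives $D_2(P_\theta,P_{\theta_0})\le Cd^2$ whenever $d\le c$. Each listed loss is bounded, and is at most a constant times $D_2$. Hence each is at most $Cd^2$ everywhere. ∎

### A.2 Proof of Theorem 2

**Part (a).** Assumption 2 says that $\mathbb E[(u^\top X)^2\Phi(X^\top\beta_0)]\ge1/K$ for unit $u$. Hence, for a large constant $a$,
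$$
\mathbb E[(u^\top X)^2\mathbf 1\{X^\top\beta_0>-a\}]\ge1/(2K).
$$
Define the bounded statistic
$$
\psi=\mathbf 1\{X^\top\beta_0>-a\}\Big[\frac{\mathbf 1\{y\le X^\top\beta_0+a\}}{\phi(a)}+\frac{\mathbf 1\{y>X^\top\beta_0+a+1\}}{\phi(a+1)}\Big].
$$
On $\{X^\top\beta_0>-a\}$ both thresholds are positive. There, the conditional mean of the bracket under $\beta$ is $f(X^\top(\beta-\beta_0))$, where
$$
f(v)=\frac{\Phi(a-v)}{\phi(a)}+\frac{\Phi(v-a-1)}{\phi(a+1)},\qquad f'(v)=e^{av-v^2/2}(e^v-1).
$$
Thus $f(v)-f(0)\ge c\min\{1,v^2\}$. By the Paley–Zygmund inequality,
$$
E_\beta\psi-\mathbb E\psi\ge c\min\{1,\|\beta-\beta_0\|^2\}.
$$
For $r\le1$, Hoeffding's inequality gives a test against $\{\|\beta-\beta_0\|^2>r\}$ with both errors at most $e^{-cnr^2}$. Take $r=C'\sqrt{s\ell/n}$ and apply (4).

**Part (b).** Put
$$
\mathbf e=s^{-1/2}\mathbf 1_S,\qquad \omega=c_0\sqrt{s\ell/n},\qquad \mathcal E=n\omega^2=c_0^2s\ell,
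$$
so that $\beta_0=\omega\mathbf e$. Along the sequence, $p\to\infty$, $\omega\to0$ and $s+\log n=o(\mathcal E)$.

For unit $u$, the variable $u^\top X$ is normal with variance one and mean in $[-1,1]$. Also, $\mathbb P(y>0)\ge1/4$. These two facts give Assumption 2, and the other assumptions are immediate.

We choose constants in the order $\delta,\eta,M,c_0,c_1$. Generic constants do not depend on them.

*Step 1: the denominator.* We show that there is $c_2>0$, independent of $c_0$, such that with probability tending to one,
$$
\mathcal D:=\int\frac{L_n(\beta)}{L_n(0)}\,d\pi\ge p^{-1}e^{c_2\mathcal E}.\tag{13}
$$

Let $k=\delta n\omega/\ell$, which tends to infinity. Take $c_1\le c_0^2\delta^2$, so that $\omega\ell\ge1/\delta$. Then
$$
k\ell\omega=\delta\mathcal E,\qquad k^2\ell^2/n=\delta^2\mathcal E,\qquad k\le\delta^2\mathcal E.\tag{14}
$$
Eventually $k$ lies in the range of Lemma 4.

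Let $t_1=k\sqrt\ell/p\le1$ and $J=[t_1,2t_1]$. For $t\in J$, consider the law $\bar Q_t$ of Lemma 4, with $b=\sqrt\ell$. By (16), the number of coordinates with $|w_j|\ge\kappa\sqrt\ell/2$ is binomial with mean at least $ck$. So $\{ck\ell\le\|w\|^2\le C_3k\ell\}$ eventually has probability at least $1/2$.

Condition $\bar Q_t$ on this set and average over $t\sim\varpi(\cdot\mid J)$. Call the resulting law $\mu$, and let $F=F_\mu$ be as in Lemma 4. For an independent $\xi\sim N(0,I_n)$, Lemma 4(a), convexity and (14) give
$$
\mathbb EF(\xi)^{-1}\le e^{C\delta^2\mathcal E}.
$$
A direct computation gives
$$
\mathbb EF(0)=\int(1+\|w\|^2/n)^{-n/2}\,d\mu\le e^{-ck\ell}.
$$

Now impute the censored responses. Put $Y_i=y_i$ if $y_i>0$, and otherwise draw $Y_i$ from $N(0,1)$ conditioned to be negative. With $\mathbf X$ the design matrix,
$$
L_n(\beta)/L_n(0)=E\big[\exp\{Y^\top\mathbf X\beta-\|\mathbf X\beta\|^2/2\}\mid\text{data}\big].
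$$
By (16) and Lemma 4, the prior law of $\sqrt n(\beta_S,\beta_{S^c})$ dominates
$$
(p\sqrt n)^{-1}e^{-Ck-Cs}\;\mathrm{Unif}([-t_1,t_1]^S)\otimes\mu .
$$
Apply Jensen's inequality to the uniform factor, which is centered. Since $\mathbb E\|\mathbf X_S\|_F^2=n(s+1)$, we get
$$
p\,\mathcal D\ge n^{-1/2}e^{-Ck-Cs-\|\mathbf X_S\|_F^2/n}\,E[F(Y)\mid\text{data}]\ge e^{-C\delta^2\mathcal E-o_P(\mathcal E)}\,E[F(Y)\mid\text{data}].
$$

The $Y_i$ are i.i.d., have bounded fourth moments, and are independent of $\mathbf X_{S^c}$. With $v=X^\top\beta_0\sim N(\omega,\omega^2)$,
$$
\mathbb EY_1^2=\mathbb E[1+v\phi(v)+v^2\Phi(v)]=1+\phi(0)\,\omega+O(\omega^2).
$$
The term of order $\omega$ is created by the censoring.

Let $q=\|Y\|/\|\xi\|$. Since $\sqrt n\,\omega\to\infty$ and $\phi(0)>1/3$, we have $1+\omega/6\le q\le2$ with probability tending to one. The function $F$ depends on the design only through $\mathbf X_{S^c}$, whose law is rotation invariant. So $F(Y/q)$ has the same law as $F(\xi)$.

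Since $\log F$ is convex, Markov's inequality and (14) give, with probability tending to one,
$$
\log F(Y)\ge q\log F(Y/q)-(q-1)\log F(0)\ge(c\delta-C\delta^2)\,\mathcal E .
$$
Consequently, with probability tending to one, this inequality has conditional probability at least $1/2$ given the data. Choosing $\delta$ small proves (13).

By Lemma 2(a), applied at $\beta=0$ with exponent 2, we have $\mathbb E[L_n(\beta_0)/L_n(0)]\le e^{C\mathcal E}$. So (13) also gives $\mathcal Z\ge p^{-1}e^{-C_4\mathcal E}$ with probability tending to one.

*Step 2: the numerator.* Let $B=\{\|\beta\|^2\le\eta\omega\}$ with $\eta\le1$. It eventually contains $\{\|\beta-\beta_0\|^2\le\eta\omega/4\}$, so it suffices to show that $\pi_{n,1}(B)\to0$ in probability. By (15),
$$
\pi(B)\le\pi\{\|\beta_{S^c}\|\le1\}\le\int e^{-cp\min\{1,\tau\}}\,\pi(d\tau)\le C/p .
$$
We cover $B$ by three sets.

(i) Let $B_1=B\cap\{|\mathbf e^\top\beta|\le\eta\omega\}$. Write $r_\beta=dP_\beta/dP_0$, where $P_0$ is the law at $\beta=0$. The ratio $r_{\beta_0}$ is a function of $(y,\mathbf e^\top X)$.

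Under $P_\beta$, this pair follows a Tobit model with one covariate, slope $\mathbf e^\top\beta$ and variance $1+\|\beta\|^2-(\mathbf e^\top\beta)^2$. Let $\bar r_\beta$ be its likelihood ratio relative to $P_0$. Lemma 2(a), applied to this model, gives
$$
\operatorname{Var}_{P_0}\bar r_\beta\le C\{(\mathbf e^\top\beta)^2+\|\beta\|^4\}\le C\eta^2\omega^2,\qquad \operatorname{Var}_{P_0}r_{\beta_0}\le C\omega^2 .
$$
Hence, for $\beta\in B_1$,
$$
\mathbb E[L_n(\beta)/L_n(0)]=\{1+\operatorname{Cov}_{P_0}(r_{\beta_0},\bar r_\beta)\}^n\le e^{C\eta\mathcal E}.
$$
Choose $\eta$ with $C\eta<c_2$. Then (13) and Markov's inequality give $\pi_{n,1}(B_1)\to0$ in probability.

(ii) Let $B_2=B\cap\{\|\beta_S\|>M\omega\}$. On this set, $\|h_S\|>r:=(M-1)\sqrt{\mathcal E}$. For large $M$ we also have $\|h\|^2\le4n\omega\le cr\sqrt n$. Lemma 1(b), with $\mathcal A=\{S\}$, gives a test with $\mathbb E\varphi\to0$ and
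$$
\mathbb E\Big[(1-\varphi)\int_{B_2}R\,d\pi\Big]\le(C/p)\,e^{-c(M-1)^2\mathcal E}.
$$
Choose $M$ with $c(M-1)^2>C_4$. Then $\pi_{n,1}(B_2)\to0$ in probability.

(iii) On $B_3=B\setminus(B_1\cup B_2)$ we have $\|\beta_S\|_1>\eta\omega\sqrt s$ and $\|\beta_S\|\le M\omega$. By Cauchy–Schwarz, at least $\eta^2s/(4M^2)$ coordinates in $S$ exceed $\eta\omega/(2\sqrt s)$ in absolute value. This threshold is eventually larger than $n^{-1/2}$.

For $t\le p^{-\gamma/2}$, use (15) and the independence of $\beta_S$ and $\beta_{S^c}$ given $t$. For larger $t$, use
$$
Q_t\{\|w\|^2\le n\}\le e^n\int e^{-\|w\|^2}dQ_t\le\exp\{n-cp^{1-\gamma/2}\}.
$$
Together these give
$$
\pi(B_3)\le(C/p)\,2^s(Cp^{-\gamma/2})^{\eta^2s/(4M^2)}+\exp\{n-cp^{1-\gamma/2}\}.
$$
Since $n\le p^{1-\gamma}\ell^3$ and $\mathcal E=c_0^2s\ell$, this is $o(p^{-1}e^{-C_4\mathcal E})$ for small $c_0$. Finally, $\mathbb E\int_{B_3}R\,d\pi=\pi(B_3)$, so $\pi_{n,1}(B_3)\to0$ in probability. ∎

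### A.3 Lemmas

**Lemma 1 (tests).** *There are constants $\eta_0$ and $C_1$ for which the following hold.*

*(a) For $s\le k\le cn/\ell$, there is a test of $h=0$ against $\mathcal F_k\cap\{\|h\|^2>C_1k\ell\}$ with both errors at most $e^{-k\ell}$.*

*(b) Let $\mathcal A$ be a family of index sets of size at most $m$, where $m\ge1$, and let $r^2\ge C(m+\log|\mathcal A|)$. There is a test of $h=0$ against*
$$
\Big\{\max_{A\in\mathcal A}\|h_A\|>r,\quad \|h\|^2\le\min\{cr\sqrt n,\,n\}\Big\}
$$
*with both errors at most $e^{-cr^2}$.*

*(c) We have $H^2(P_\theta,P_{\theta_0})\ge c\min\{1,\|h\|^2/n\}$.*

*Proof.* Attach an independent $\zeta\sim N(0,1)$ to each observation. Put
$$
V=(-\zeta,X),\qquad D=\mathbf 1\{X^\top\beta_0+\zeta>0\},\qquad \Psi=DV\big[\mathbf 1\{y>X^\top\beta_0+\zeta\}-\Phi(-\zeta)\big].
$$
Let $g=(1/\sigma-1,(\beta-\beta_0)/\sigma)$, a recentered form of the parametrization of Olsen (1978). When $D=1$ the threshold in $\Psi$ is positive, so
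$$
E_\theta\Psi=T(g):=\mathbb E\big[DV\{\Phi(V^\top g-\zeta)-\Phi(-\zeta)\}\big].
$$

The pair $(X,D)$ has the law of $(X,\mathbf 1\{y>0\})$ under $\theta_0$. Assumption 2 and Cauchy–Schwarz give $\mathbb P(D=1)\ge c$. For a unit vector $u\in\mathbb R^{p+1}$, we have two lower bounds:
$$
\mathbb E[D(u^\top V)^2]\ge\frac{1-u_0^2}{2K}-u_0^2,\qquad \mathbb E[D(u^\top V)^2]\ge cu_0^2 .
$$
The second holds because $\mathbb P(|u^\top V|<v|u_0|)\le v$ for $v>0$. Together they give $\mathbb E[D(u^\top V)^2]\ge c$. By Paley–Zygmund,
$$
\mathbb P(D=1,\ |u^\top V|\ge c,\ |\zeta|\le C)\ge c .
$$
The function $\Phi$ is increasing and has bounded derivatives. It follows that
$$
g^\top T(g)\ge c\|g\|\min\{1,\|g\|\},\qquad \|T(g)\|\le C\min\{1,\|g\|\},\qquad \|T(g)-\mathcal Gg\|\le C\|g\|^2,
$$
where $\mathcal G=\mathbb E[D\phi(\zeta)VV^\top]\succeq cI$.

If $\|g\|\le1/2$, then $\sigma\le2$. Therefore $\min\{1,\|g\|\}\ge\frac12\min\{1,\|h\|/\sqrt n\}$.

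Let $\bar\Psi$ be the sample mean of $\Psi$. Since $|u^\top\Psi|\le|u^\top V|$, the vector $\Psi$ is sub-Gaussian uniformly in $\theta$. A net argument gives, for $B\in\{I,\mathcal G^{-1}\}$,
$$
P_\theta\Big(\max_{A\in\mathcal A}\sqrt n\,\big\|\{B(\bar\Psi-T(g))\}_A\big\|>v\Big)\le2|\mathcal A|\,5^me^{-cv^2}.
$$

(a) On the alternative, $\min\{1,\|g\|\}\ge\frac12\sqrt{C_1k\ell/n}$. For the set $A$ in the definition of $\mathcal F_k$, and for $C_1\ge16/\eta_0^2$,
$$
\|g_{A^c}\|\le\max\{\sqrt{k\ell/n}\,(1+\|g\|),\ \eta_0\|g\|\}\le\eta_0\|g\|.
$$
Hence $\|T(g)_A\|\ge(c-C\eta_0)\min\{1,\|g\|\}$. Fix $\eta_0$ small, and reject when $\max_{|A|\le3k}\|\bar\Psi_A\|>C'\sqrt{k\ell/n}$. Choosing $C'$ and then $C_1$ large gives the claim.

(b) For $\|h\|^2\le n$, we have $\|\sqrt n\,\mathcal G^{-1}T(g)-h\|\le C\|h\|^2/\sqrt n$. This is at most $r/4$ on the alternative. Reject when $\max_{A\in\mathcal A}\sqrt n\|(\mathcal G^{-1}\bar\Psi)_A\|>r/2$.

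(c) For unit $u$, Cauchy–Schwarz gives $|u^\top T(g)|\le C\,H(P_\theta,P_{\theta_0})$. Take $u=g/\|g\|$. ∎

Let $f_t$ be the density of $w=t\lambda\xi$, where $\lambda$ is standard half-Cauchy and $\xi$ is an independent standard normal. The half-Cauchy density gives the elementary bounds
$$
P(|w|>v)\asymp\min\{1,t/v\},\qquad E\min\{1,w^2/v^2\}\le Ct/v,\tag{15}
$$
$$
f_t(x)\ge\frac{ct}{t^2+x^2},\qquad \frac{f_t(x)}{f_{t'}(x)}\le\max\Big\{\frac t{t'},\frac{t'}t\Big\}\quad(x\ne0).\tag{16}
$$
The last inequality holds because it holds for the mixing densities.

**Lemma 2 (likelihood ratios).**

*(a) If $\|h\|^2\le cn$ and $-1\le q\le4$, then $\mathbb ER(h)^q\le e^{C\|h\|^2}$.*

*(b) If $\|h\|^2\le cn$, then $\mathbb ER(h)^\alpha\le e^{-c_*(1-\alpha)\|h\|^2}$ for a constant $c_*>0$.*

*(c) If $s\ell\le cn$, then $\pi\{\|h\|^2\le Cs\}\ge e^{-Cs\ell}$ and $\mathbb E\mathcal Z^{-1}\le e^{Cs\ell}$.*

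*Proof.* (a) The case $q\in[0,1]$ is Jensen's inequality. For other $q$, convexity bounds the moment by its uncensored counterpart. For one observation, given $X$, that counterpart equals
$$
\frac{\sigma^{1-q}}{\sqrt{q+(1-q)\sigma^2}}\exp\Big\{\frac{q(q-1)v^2}{2(q+(1-q)\sigma^2)}\Big\}\le e^{C(\sigma-1)^2+Cv^2},\qquad v=X^\top(\beta-\beta_0).
$$
Now integrate over the sub-Gaussian vector $X$.

(b) For $x,x'\ge0$, the refined Young inequality reads
$$
\alpha x+(1-\alpha)x'-x^\alpha x'^{\,1-\alpha}\ge\min\{\alpha,1-\alpha\}(\sqrt x-\sqrt{x'})^2 .
$$
Apply it to the two densities, integrate, and use Lemma 1(c).

(c) The event $\{p^{-2}\le t\le2p^{-2},\ |h_0|\le C\}$ has prior mass at least $p^{-C}$. Given such a $t$, each event $|h_j|\le1$ with $j\in S$ has probability at least $p^{-C}$, by (16). By (15), $\|h_{S^c}\|_\infty\le p^{-1/2}$ has probability at least $1/2$. This proves the bound for $B=\{\|h\|^2\le Cs\}$. Jensen's inequality gives $\mathcal Z^{-1}\le\pi(B)^{-2}\int_BR^{-\alpha}d\pi$, and (a) finishes the proof. ∎

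**Lemma 3 (prior mass).** *The following hold for every $t>0$.*

*(a) If $k\ge s$, then $\pi_t(\mathcal F_k^c)\le2e^{-ck}$.*

*(b) If $4\le k\le p$, then*
$$
\int_{W_k(t)}e^{-c_*(1-\alpha)\|w\|^2}\,dQ_t\le Ce^{-ck}\min\{1,\,pt/(bk)\}.
$$

*Proof.* (a) We may assume $k<p$. Let $v=C'pt/k$ and $Y=\sum_{j\in S^c}\min\{1,h_j^2/v^2\}$. For large $C'$, (15) gives $EY\le k/8$. By Chernoff's bound, $P(Y\ge k)\le(e/8)^k$.

On $\{Y<k\}$, the set $A=S_0\cup\{j\in S^c:|h_j|>v\}$ satisfies $|A|\le3k$ and $\|h_{A^c}\|^2\le kv^2$.

For $D\ge1$, the number of $j\in S^c$ with $|h_j|>Dv$ is binomial with mean at least $ck/D$. So $\|h_{S^c}\|^2\ge cDkv^2$, except with probability $e^{-ck/D}$. Choose $D$ with $cD\ge\eta_0^{-2}$.

(b) Put $q=pt/(bk)$, and let $q_0<1$ be a small constant. If $q\le q_0$, then $W_k(t)\subseteq\{N\ge k/2\}$, while $EN\le Cqk$. Chernoff's bound gives $Q_t(W_k(t))\le(Cq)^{k/2}\le qe^{-ck}$.

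Suppose $q>q_0$, and let $0<\delta\le\min\{1,\sqrt{c_*}\}$. On $W_k(t)$,
$$
e^{-c_*(1-\alpha)\|w\|^2}\le\exp\{(2C_1+1)\delta^2k-\delta^2\|w\|^2/b^2\}.
$$
If $b^2=\ell$, this holds because the right side is at least one. If $b^2=1/(1-\alpha)$, it holds because $\delta^2\le c_*$. By (15),
$$
\int e^{-\delta^2\|w\|^2/b^2}dQ_t\le e^{-cp\min\{1,\delta t/b\}}\le e^{-c\delta q_0k}.
$$
For small $\delta$, the term linear in $\delta$ dominates. ∎

For $w$ supported on $S^c$, put $U_w=\mathbf Xw/\sqrt n$. For a law $\mu$ on such vectors, define
$$
F_\mu(x)=\int\exp\{x^\top U_w-\|U_w\|^2/2\}\,\mu(dw),\qquad x\in\mathbb R^n .
$$

**Lemma 4 (marginal likelihood of the null coordinates).** *There are constants $\kappa$ and $C_3$ with the following property. Let $1\le k\le\min\{cn/\ell,\,p^{1-\gamma/2}\}$ and $t\le2kb/p$, and put $\bar Q_t=Q_t(\,\cdot\mid\|w\|_\infty\le\kappa b)$. Then*
$$
Q_t\{\|w\|_\infty\le\kappa b\}\ge e^{-Ck},\qquad \bar Q_t\{\|w\|^2\le C_3kb^2\}\ge3/4 .
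$$

*(a) Let $\mu=\bar Q_t(\cdot\mid G)$, where $G\subseteq\{\|w\|^2\le C_3kb^2\}$ and $\bar Q_t(G)\ge1/2$. For $\xi\sim N(0,I_n)$ independent of $\mathbf X$,*
$$
\mathbb EF_\mu(\xi)^{-1}\le\exp\{Ck+Ck^2\ell^2/n\}.
$$

*(b) If $k=s$ and $s\ell^2\le n$, then*
$$
\mathbb E\Big(\int_{\|w\|^2\le C_3s\ell}R(w)^\alpha\,dQ_t\Big)^{-1/4}\le e^{Cs}.
$$

*Proof.* By (15), $Q_t(|w_j|>\kappa b)\le Ck/(\kappa p)\le1/2$. Also by (15), under $\bar Q_t$ we have $Ew_j^2\le Ckb^2/p\le p^{-\gamma/3}$. Independence and Markov's inequality give the first two claims.

(a) Let $T_\rho f(x)=Ef(\rho x+\sqrt{1-\rho^2}\,\xi)$. Borell's (1982) inequality states that, under the standard Gaussian law,
$$
\|T_\rho f\|_q\ge\|f\|_r\qquad\text{for }f>0,\quad q<r<1,\quad 0\le\rho\le\sqrt{(1-r)/(1-q)}.
$$
Take $f(x)=\int\exp\{2x^\top U_w-2\|U_w\|^2\}\,d\mu$, so that $T_{1/2}f=F_\mu$ and $E_\xi f=1$. With $q=-1$ and $r=1/2$, followed by Hölder's inequality,
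$$
E_\xi F_\mu^{-1}\le(E_\xi\sqrt f)^{-2}\le E_\xi f^2=\iint e^{4U_w^\top U_{w'}}\,d\mu\,d\mu .
$$
Let $\Sigma=\mathbb EXX^\top$. A product of sub-Gaussian variables is sub-exponential, and $\|w\|\|w'\|\le Ck\ell$ is a small multiple of $n$. Therefore
$$
\mathbb EF_\mu(\xi)^{-1}\le4e^{Ck^2\ell^2/n}\int_G\int e^{4w^\top\Sigma w'}\,\bar Q_t(dw)\,\bar Q_t(dw').\tag{17}
$$

Put $v_*=\gamma\sqrt\ell/(6\kappa)$ and $\varsigma=6\kappa^2/\gamma$. Under $\bar Q_t$, each $w_j$ is symmetric and bounded by $\kappa\sqrt\ell$. Using $\cosh x\le1+x^2e^{|x|}$ in the first case, we obtain
$$
\log Ee^{vw_j}\le\begin{cases}p^{-\gamma/6}v^2,&|v|\le v_*,\\ \varsigma v^2,&|v|>v_*.\end{cases}
$$
In particular, for large $p$, $Ee^{x^\top w}\le e^{\varsigma\|x\|^2}$ for every vector $x$.

Let $u=4\Sigma w'$ and $A=\{j:|u_j|>v_*\}$. Since $\varsigma v_*^2=\gamma\ell/6$, the logarithm of the inner integral in (17) is at most
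$$
p^{-\gamma/6}\|u\|^2+\varsigma\|u_A\|^2\le k+\varsigma'\|u_A\|^2-\ell|A|,\qquad \varsigma'=(1+6/\gamma)\varsigma .
$$
For a fixed set $A$, with $w'\sim\bar Q_t$ and an independent $\xi'\sim N(0,I_{|A|})$,
$$
Ee^{\varsigma'\|u_A\|^2}=Ee^{\sqrt{2\varsigma'}\,\xi'^\top u_A}\le Ee^{32\varsigma\varsigma'\|\Sigma\|^2\|\xi'\|^2}\le2^{|A|},
$$
provided $\kappa$ is small. Summing over $A$ bounds the double integral in (17) by $e^k(1+2/p)^p\le e^{k+2}$.

(b) Take $G=\{\|w\|^2\le C_3sb^2\}$ in (a), and put $I_q=\int R^q\,d\mu$. The variable $I_1$ is the conditional expectation of $F_\mu(\epsilon_1,\dots,\epsilon_n)$ given the censored data. Hence $\mathbb EI_1^{-1}\le e^{Cs}$. By Lemma 2(a), $\mathbb EI_2\le e^{Csb^2}$.

Hölder's inequality gives $I_\alpha^{-1}\le I_1^{-(2-\alpha)}I_2^{1-\alpha}$. Since $(1-\alpha)b^2\le1$,
$$
\mathbb EI_\alpha^{-1/4}\le(\mathbb EI_1^{-1})^{(2-\alpha)/4}(\mathbb EI_2)^{(1-\alpha)/4}\le e^{Cs}.
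$$
The integral in (b) is at least $e^{-Cs}I_\alpha$. ∎

**Lemma 5 (a small separating set).** *Let $\mathcal I$ be a $(p+1)\times(p+1)$ matrix with $\|\mathcal I\|\le C$. There is a measurable map $z\mapsto A(z)\supseteq S_0$ with the following two properties.*

*First, $A(z)$ is unchanged when the signs of coordinates outside $A(z)$ are changed.*

*Second, let $z_{S_0}$ be fixed, and let the other coordinates be independent and symmetric, with $P(|z_j|>v)\le p^{-\gamma/2}/v$ for all $v>0$. For every $L$ there is $C_L$ such that, for large $p$ and with $A=A(z)$,*
$$
P\Big(\|z\|^2\le s\ell^3\ \text{ and }\ \max\{|A|,\ |z_{A^c}^\top\mathcal Iz_A|\}>C_Ls\Big)\le e^{-Ls\ell}.
$$

*Proof.* Let $\delta=p^{-\gamma/16}$, and start from $T_0=A_0=S_0$. At step $r$, put
$$
u^r=\mathcal Iz_{A_r},\qquad B_r=\{j\notin T_r:|u_j^r|>\delta\},
$$
and reveal $z_{B_r}$. If $\|z_{B_r}\|^2\le s/\ell^3$, stop and output $A=A_r$. Otherwise continue with
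$$
T_{r+1}=T_r\cup B_r,\qquad A_{r+1}=A_r\cup\{j\in B_r:|z_j|>\delta^2\}.
$$
The procedure terminates, because $T_r$ grows at every step that does not stop. It uses coordinates outside the final set $A$ only through their absolute values. This proves the first property.

Suppose $\|z\|^2\le s\ell^3$. The sets $B_r$ are disjoint, so there are at most $\ell^6+1$ steps. Moreover, $\|u^r\|^2\le Cs\ell^3$, so at most $m_0=Cs\ell^9\delta^{-2}$ coordinates are revealed.

Given the past, unrevealed coordinates keep their original independent laws. For an integer $m\ge s$, the probability that at least $m$ of the first $m_0$ revealed coordinates exceed $\delta^2$ in absolute value is therefore at most
$$
(em_0p^{-\gamma/2}\delta^{-2}/m)^m\le(C\ell^9p^{-\gamma/4})^m\le p^{-\gamma m/5}.
$$
Taking $m$ to be a large multiple of $s$ controls $|A|$.

At the final step $r$, split $z_{A^c}^\top u^r$ into four parts.

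- The coordinates in $B_r$ have squared norm at most $s/\ell^3$. By Cauchy–Schwarz, they contribute at most $Cs$.
- The coordinates in $T_r\setminus A_r$ have squared norm at most $m_0\delta^4\le s/\ell^3$. They also contribute at most $Cs$.
- The coordinates outside $T_r\cup B_r$ with $|z_j|>1$ contribute at most $\delta\|z\|^2\le s$.
- The remainder is $\sum_{j\notin T_r\cup B_r}u_j^rz_j\mathbf 1\{|z_j|\le1\}$.

To bound the remainder, fix $r$ and condition on a history that reaches step $r$ with $\|z_{A_r}\|^2\le s\ell^3$. The summands are then independent, centered and bounded by $\delta$. Their total variance is at most $2p^{-\gamma/2}\|u^r\|^2\le s\delta$. By Bernstein's inequality, the sum exceeds $s$ in absolute value with probability at most $2e^{-cs/\delta}$. A union bound over $r\le\ell^6$ completes the proof. ∎

**Lemma 6 (near additivity).** *There is a deterministic matrix $\mathcal I$ with $\|\mathcal I\|\le C$ and the following property. Let $u_0=0$ and $\|w\|,\|a\|,\|u\|\le r\le c\sqrt n$, and put*
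$$
\Delta=\log\frac{R(w+a+u)R(w)}{R(w+a)R(w+u)} .
$$
*Then, for $0<x\le n$,*
$$
\mathbb P\Big(|\Delta+u^\top\mathcal Ia|>C\|a\|\|u\|\,\frac{r+\sqrt x}{\sqrt n}\Big)\le2e^{-x}.
$$

*Proof.* The log-density of one observation depends on $h$ through the linear forms $v_h=X^\top(h_1,\dots,h_p)/\sqrt n$ and $\rho_h=h_0/\sqrt n$. Its derivative in $v$ is
$$
\psi(v,\rho)=\begin{cases}(1+\rho)^2(\epsilon-v),&y>0,\\ -(1+\rho)\,\Upsilon\big((1+\rho)(X^\top\beta_0+v)\big),&y=0,\end{cases}\qquad \Upsilon=\frac{\phi}{1-\Phi}.
$$
By the standard expansion of Mills' ratio, $\Upsilon'(z)$ and $(1+z^2)\Upsilon''(z)$ are bounded, and $\Upsilon(z)+|z|\Upsilon'(z)\le C(1+z_+)$. On $\{y=0\}$ we have $X^\top\beta_0\le|\epsilon|$.

Consequently, for $|\rho|\le1/2$, we have $|\partial_v\psi|\le C$. Moreover, every first and second partial derivative of $\psi$ is bounded in absolute value by $C(1+|\epsilon|+|v|)$.

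Since $\rho_u=0$, one observation contributes to $\Delta$ the amount
$$
\Delta_1=v_u\int_0^1\!\!\int_0^1\big(v_a\,\partial_v\psi+\rho_a\,\partial_\rho\psi\big)\Big|_{h=w+qa+q'u}\,dq\,dq' .
$$
Thus
$$
|\Delta_1|\le C|v_u|\,\big\{|v_a|+|\rho_a|(1+|\epsilon|+|v_w|+|v_a|+|v_u|)\big\},
$$
so $\Delta_1$ has sub-exponential norm at most $C\|a\|\|u\|/n$.

Define $\mathcal I$ by the bilinear form
$$
u^\top\mathcal Ia=-n\,\mathbb E\big[v_u\{v_a\,\partial_v\psi(0,0)+\rho_a\,\partial_\rho\psi(0,0)\}\big].
$$
Then $\|\mathcal I\|\le C$. The bounds on the second derivatives and Hölder's inequality give
$$
|n\,\mathbb E\Delta_1+u^\top\mathcal Ia|\le C\|a\|\|u\|\,r/\sqrt n .
$$
Bernstein's inequality completes the proof. ∎
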